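# Replacing Punishments by Secret Drills in OR-Rule Collaborative Spectrum Sensing: Optimal Rates and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Min, Huang, and Shin showed that punishments can deter secondary users (SUs) who overhear all sensing reports and collude to take the channel. Their direct punishment grows exponentially with the number $N$ of SUs. We show that secret keys shared with the fusion center can replace it, and we determine how much secrecy this takes. We keep their model of identical sensors, one round of reports, and a collision penalty for which the OR-rule is optimal. We allow a vanishing relative loss of reward.

In our mechanism the fusion center occasionally holds a *secret drill*, in which a random set of SUs reports "idle" regardless of what it senses. Suppose that all coalitions of up to $\mu N$ SUs must be deterred, and let $P_d$ be one sensor's detection probability. If $0<\mu<P_d$, drills in a fraction $\Theta(e^{-N\,\mathrm{KL}(\mu\|P_d)})$ of the slots suffice. Every one-round mechanism must depart from its most likely key this often, whatever its report alphabets and fusion rule. The two bounds have the same leading constant when $\mu$ is at least the false alarm probability. If $P_d\le\mu<1$, rare departures cannot work, and the least key entropy per slot jumps from exponentially small to $\Theta(\log N)$.

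## I. Introduction

In a cognitive radio network, secondary users (SUs) may use a licensed channel while its primary user (PU) is silent. A single SU senses unreliably, so the SUs send their decisions to a fusion center, which tells them whether to transmit. This creates a temptation. A coalition that overhears the reports can learn that the channel is almost certainly idle, report it busy, and then use it alone.

Duan, Min, Huang, and Shin [1] analyzed this attack and gave two remedies. Both are triggered when a collision with the PU follows a "busy" announcement. The direct punishment fines every SU, and the indirect punishment ends the collaboration. However, the coalition can wait until all $N$ sensors indicate an idle channel, when a collision is exponentially unlikely. The fine in [1] is therefore exponentially large, and the required discount factor is exponentially close to one.

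We ask how far these punishments can be reduced. Our approach is to make the overheard reports less trustworthy to the attackers. Since $N$ simultaneous missed detections are so rare, even a very rare staged event can be the more likely way for a busy channel to look idle. The PU's ordinary collision penalty then deters the attack. The difficulty is that the fusion center does not know whom to trust, and every SU recruited into the staging may be an attacker.

Our main results are listed below and in Table I.

- *A lower bound for all one-round mechanisms:* In Section III, we construct an attack that is profitable unless the key departs from its most likely value often enough. The bound allows arbitrary finite report alphabets, private randomization, and individual fines.
- *Attack prevention without fines:* In Section IV, we introduce secret drills. They use one-bit reports, identify no attacker, and cause no additional collisions. For parameters used in [1], one drill per 2000 slots replaces a fine of about $6.3\times10^{11}$ against all coalitions of up to 5 of 11 SUs.
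- *Optimal rates and a sharp threshold:* In Section V, we show that the two bounds match. Rare drills work exactly when the attacker fraction is below the detection probability.
- *General coalition families:* In Section VI, we give bounds through a fractional covering program for any family of coalitions that each leave a constant fraction of the SUs honest.

**Table I.** Secrecy needed to deter all coalitions of up to $\mu N$ SUs, with no fines and vanishing loss, in the setting of Section V.

| Attacker fraction | Least probability of a non-default key | Least key entropy per slot |
|---|---|---|
| $0<\mu<P_d$ | $\Theta(e^{-N\,\mathrm{KL}(\mu\Vert P_d)})$ | $\Theta(Ne^{-N\,\mathrm{KL}(\mu\Vert P_d)})$ |
| $P_d\le\mu<1$ | $\Theta(1)$ | $\Theta(\log N)$ |

### A. Related Work

The model and the punishment benchmark come from [1]. Wang *et al.* [2] later used a principal–agent formulation to design more moderate punishments. Many other defenses detect or discount suspicious reports, as surveyed in [3]. Li *et al.* [4] used one-time pads to keep reports from free riders, without considering collusion.

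Secret tests are a known incentive device. Rahman [5] disciplines a monitor by secretly instructing another agent to misbehave on occasion. Rational secret sharing uses rounds that may be fake to deter players who want to learn a secret alone [6]–[8]. Ortner and Chassang [9] hinder collusion by creating asymmetric information. Our drills adapt these ideas. Secret flipping of sensor reports, which we use above the threshold, is known as stochastic encryption [10]–[12]. The covering program in Section VI is Talagrand's [13], [14].

What is new here is the amount of secrecy needed for deterrence. Our eavesdroppers are insiders who hold part of the key, and their identities are unknown. This produces the threshold at $P_d$, and our converse shows that no other one-round design avoids it.

## II. Preliminary

### A. Network Model and Assumptions

We use the following assumptions of [1].

**A1.** In each slot, independently, the channel is idle with probability $P_I\in(0,1)$ and busy otherwise.

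**A2.** Given the channel state, the local decisions $D_1,\dots,D_N\in\{0,1\}$ are independent, with
$$\Pr(D_j=1\mid\mathsf{idle})=P_f,\qquad \Pr(D_j=0\mid\mathsf{busy})=P_m .$$
Here $P_f,P_m>0$ and $P_f+P_m<1$. We write $P_d=1-P_m$.

**A3.** SUs that transmit on an idle channel share a unit reward equally. If anyone transmits on a busy channel, the PU charges every SU the collision penalty $C_p$.

Define
$$a=P_I(1-P_f)^N,\quad b=(1-P_I)P_m^N,\quad \kappa=\frac{a}{NC_pb},$$
$$\lambda=\frac{1-P_f}{P_m},\quad \Lambda=\frac{\lambda P_d}{P_f},\quad \sigma=1-\frac1\lambda .$$
By *odds* we mean the ratio of idle to busy probability. A decision vector $D$ with $w$ ones has odds
$$\kappa NC_p\Lambda^{-w}.\tag{1}$$

**A4.** Condition I of [1] holds. In our notation it reads $1<\kappa<\Lambda$.

Under A4, the best policy for the network is the OR-rule, which transmits exactly when $D=0$. Its total expected reward is $W^*=a-NC_pb$.

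The fine that [1, Theorem 2] requires against $t$ attackers is
$$C_b^{th}(t)=\frac ab\Big(\frac1t-\frac1N\Big)=\kappa C_p\,\frac{N-t}{t}.$$
When fines are limited to $C_b\ge0$, we measure the shortfall by
$$\theta_t=\frac{C_b^{th}(t)-C_b}{C_p+C_b}.$$
With no fines, $\theta_t=\kappa(N-t)/t$. The PU's penalty $C_p$ always remains in force.

### B. Keyed Mechanisms

A *keyed mechanism* runs each slot in four steps. Its description is public.

1. A fresh key $K=(K_1,\dots,K_N)$ is drawn from an arbitrary distribution on a finite set, independently of the channel and the decisions. SU $j$ knows $K_j$, and the fusion center knows $K$. Keys may be distributed in advance.
2. SU $j$ sends a report $Y_j$ from a finite alphabet. The report depends on $D_j$, $K_j$, and independent private randomness.
3. The fusion center announces $\mathcal H_0$ (everyone transmits) with probability $\psi(K,Y)$, and $\mathcal H_1$ (everyone waits) otherwise.
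4. Each SU pays a fine in $[0,C_b]$. Fines may be random and may differ between SUs. They may depend on $K$, $Y$, the announcement, and whether a collision occurred.

A *coalition* is a set $T$ of $t$ SUs, where $1\le t\le N-1$. All other SUs are honest and comply with the mechanism. The coalition sees $K_T$, $D_T$, and all honest reports before choosing its own reports. After the announcement it chooses which of its members transmit.

The mechanism *deters* $T$ if no strategy gives $T$ a larger expected total reward than compliance. Since slots are independent, deterrence in one slot implies deterrence in repeated play for every discount factor.

### C. Performance Measures

A mechanism has *loss at most* $\epsilon$ if, when everyone complies, the total expected reward net of fines is at least $(1-\epsilon)W^*$.

We measure secrecy by the key entropy $H(K)$ and by the *surprise probability*
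$$\eta=1-\max_k\Pr(K=k).$$
The mechanisms of [1] have $\eta=H(K)=0$.

Logarithms are natural, $h$ is the binary entropy function, and
$$\mathrm{KL}(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}.$$

## III. Attackers' Behaviors Against Any Keyed Mechanism

Consider a coalition that keeps a list of likely keys. It guesses the listed key that matches its own part, and it attacks if all reports look idle under that guess. Such an attack can be deterred only if wrong guesses are sufficiently dangerous.

Formally, let $\mathcal L$ be a set of keys of positive probability whose restrictions to $T$ are pairwise distinct. Call a key $k'\notin\mathcal L$ *misleading* if it agrees on $T$ with some $k\in\mathcal L$. For such a key, put $S(k')=\{j:k'_j\ne k_j\}$. Define
$$Z_T=\sum_{k'\text{ misleading}}\Pr(K=k')\,P_m^{-|S(k')|},
\qquad
c_0=\max\Big\{\frac1{P_f},\ \frac{\kappa\Lambda}{P_d(\Lambda-\kappa)}\Big\}.$$

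**Proposition 1.** *If a keyed mechanism has loss at most $\epsilon$ and deters $T$, then every such list satisfies*
$$Z_T\ \ge\ \Pr(K\in\mathcal L)\,\theta_t-c_0\epsilon\,\frac{\kappa N}{t}.\tag{2}$$

The proof is in Appendix A. Averaging over coalitions gives our basic lower bound. For $1\le M\le N-1$, let
$$G=\max_{0\le s\le N-M}\ \frac{\binom{N-s}{M}}{\binom NM}\,P_m^{-s}.\tag{3}$$

**Theorem 1.** *Let $\theta_M\ge0$. Every keyed mechanism that has loss at most $\epsilon$ and deters all coalitions of size $M$ satisfies*
$$\eta\ \ge\ \frac{\theta_M-c_0\epsilon\kappa N/M}{G+\theta_M}.$$

*Proof.* Let $\mathcal L$ consist of one most likely key, and choose $T$ uniformly among the sets of size $M$. A key that differs from the listed one in $s\ge1$ places is misleading with probability $\binom{N-s}{M}/\binom NM$. Hence $\mathbb E Z_T\le\eta G$. Now average (2), using $\Pr(K\in\mathcal L)=1-\eta$. ∎

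To evaluate $G$, put $f(n)=\binom nMP_d^MP_m^{n-M}$. The expression in (3) equals $f(N-s)/f(N)$, and for $n>M$,
$$\frac{f(n)}{f(n-1)}=\frac{nP_m}{n-M}\ge1\iff n\le \frac{M}{P_d}.\tag{4}$$

**Observation 1.** *If $M\ge NP_d$, then $G=1$. Otherwise the maximum in (3) is attained at $s=N-\lfloor M/P_d\rfloor$.*

Changing one SU's key can make a busy channel at most $1/P_m$ times more likely to look idle. The change escapes a random coalition with probability $1-M/N$. The first effect outweighs the second exactly when $M/N<P_d$.

## IV. Attack-Prevention Mechanism: Secret Drills

A *drill mechanism* is specified by a rate $\rho\in[0,1)$, a random set $S_0$ of SUs, and a number $p\in(0,1)$.

- With probability $1-\rho$, the slot is *normal*. Everyone reports truthfully, and the fusion center applies the OR-rule.
- With probability $\rho$, the slot is a *drill*. The fusion center forms $S=S_0\cup S_1$, where $S_1$ is independent of $S_0$ and contains each SU independently with probability $p$. Members of $S$ report 0, and the others report truthfully. The fusion center announces $\mathcal H_1$.

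The key $K_j$ says only whether $j\in S$, with $S=\emptyset$ in normal slots. An SU outside $S$ is not told about the drill. A drill with $S=\emptyset$ is implemented by randomizing the announcement.

If fines are available, every SU pays $C_b$ when a collision follows $\mathcal H_1$, as in [1]. Our main case is $C_b=0$. Under compliance nobody is fined, and
$$\text{loss}=\rho,\qquad \eta\le\rho,\qquad H(K)\le h(\rho)+\rho N\ln2.\tag{5}$$

The set $S_0$ deceives coalitions that do not notice the drill. The set $S_1$ keeps a coalition that does notice it from trusting the remaining reports. We quantify these two effects by
$$Z(R)=\mathbb E\big[\mathbf 1\{S\cap R=\emptyset\}\,P_m^{-|S|}\ \big|\ \text{drill}\big]$$
and
$$\gamma_t=\frac{\kappa N}{t}\Big(\frac{\lambda_p}{\lambda}\Big)^{N-t},
\qquad
\lambda_p=\frac{p+(1-p)(1-P_f)}{p+(1-p)P_m}.$$
The number $\lambda_p$ is a weighted average of $1$ and $\lambda$, with weight at least $p$ on $1$. Thus $1\le\lambda_p\le\lambda(1-\sigma p)$, and
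$$\gamma_t\le\frac{\kappa N}{t}\,e^{-\sigma p(N-t)}.\tag{6}$$

**Lemma 1.** *Let $\theta_t\ge0$ and $\gamma_t\le1$. The drill mechanism deters $T$ if*
$$\frac{\rho}{1-\rho}\,(1-\gamma_t)\,Z(T\cup J)\ \ge\ \theta_t\Lambda^{-|J|}\tag{7}$$
*for every set $J$ of honest SUs with $\Lambda^{|J|}<\kappa N/t$.*

*Proof.* Fix a view $v$ of the coalition, that is, a value of $(K_T,D_T,Y_{T^c})$. Let $O$ be the event that the slot is normal and all honest decisions are 0. Outside $O$ the announcement is $\mathcal H_1$. The coalition's reports therefore matter only in whether they permit or block $\mathcal H_0$ on $O$.

For an event $A$, define
$$\Delta(A)=\Pr(\mathsf{idle},A)-t(C_p+C_b)\Pr(\mathsf{busy},A).$$
This is the expected reward from transmitting on $A$ after $\mathcal H_1$. Also define
$$\Gamma(v)=\tfrac tN\Pr(\mathsf{idle},O,v)-tC_p\Pr(\mathsf{busy},O,v).$$

After $\mathcal H_0$ the honest SUs transmit, so it is best for all attackers to join them. Write $x^+=\max(x,0)$. At view $v$, blocking earns at most $\Delta(v)^+$, and permitting earns at most $\Gamma(v)+\Delta(v,O^c)^+$. By (1) and A4, compliance earns $\Gamma(v)^+$. It thus suffices to show
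$$\Delta(v,O^c)\le0\quad\text{and}\quad\Delta(v)\le\Gamma(v)^+.\tag{8}$$

First consider a drill, and condition on $S_0$ and $S_1\cap T$. The honest reports are independent given the channel state, and each has likelihood ratio at most $\lambda_p$. Each attacker's decision has likelihood ratio at most $\lambda$. The odds are therefore at most $(a/b)(\lambda_p/\lambda)^{N-t}=\gamma_t tC_p$. Removing the conditioning gives
$$\Delta(v,\text{drill})\le-(1-\gamma_t)\,t(C_p+C_b)\Pr(\mathsf{busy},v,\text{drill})\le0.\tag{9}$$
This proves (8) for views with $S\cap T\ne\emptyset$, since these occur only in drills.

Any other view is described by the binary vector $x=(D_T,Y_{T^c})$. Let $w$ be its number of ones, let $J$ be the set of honest SUs reporting 1, and let $b_x=\Pr(\mathsf{busy},D=x)$. A drill can produce this view only if $S$ avoids $T\cup J$. Each member of $S$ then replaces a factor $P_m$ by 1, so
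$$\Pr(\mathsf{busy},v,\text{drill})=\rho\,b_x\,Z(T\cup J).\tag{10}$$
By (1), normal slots contribute
$$\Delta(v,\text{normal})=(1-\rho)\,b_x\big[\kappa NC_p\Lambda^{-w}-t(C_p+C_b)\big].\tag{11}$$

We check the second inequality of (8) in three cases.

- *$w=0$.* Here $\Gamma(v)=(1-\rho)\,b\,tC_p(\kappa-1)$. Subtracting this from (11) leaves $(1-\rho)\,b\,t(C_p+C_b)\theta_t$. By (7), (9), and (10), the drill term offsets it.
- *$w\ge1$ and $\Lambda^{|J|}<\kappa N/t$.* Since $\kappa<\Lambda$, the bracket in (11) is at most
$$\Lambda^{-w}\big[\kappa C_p(N-t)-tC_b\big]\le\Lambda^{-|J|}\,t(C_p+C_b)\theta_t.$$
Again (7), (9), and (10) give $\Delta(v)\le0$.
- *$\Lambda^{|J|}\ge\kappa N/t$.* Then (11) is nonpositive, and (9) gives $\Delta(v)\le0$.

It remains to check the first inequality of (8). If $J=\emptyset$, it is (9). If $J\ne\emptyset$, then $\Delta(v,O^c)=\Delta(v)\le0$. ∎

**Example.** Take the values $(P_I,P_f,P_m,C_p,N)=(0.6,\,0.08,\,0.08,\,6\times10^{10},\,11)$ used in [1, Section V]. Then $\kappa\approx1.057$ and $\Lambda=132.25$. To deter all coalitions of size at most 5, the direct punishment needs $C_b^{th}(1)\approx6.3\times10^{11}$.

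Instead, take $C_b=0$, $S_0=\emptyset$, $p=1/2$, and $\rho=1/2000$. Only $J=\emptyset$ occurs in (7). For $t\le5$ we have $\gamma_t<2\times10^{-4}$ and $Z(T)=2^{-t}\,6.75^{11-t}$. For $t=5$, the left side of (7) exceeds $1.47$, while $\theta_5<1.27$. For $t\le4$, it exceeds $19$, while $\theta_t<11$.

All these coalitions are thus deterred, with a loss of $0.05\%$ and a key entropy below $0.012$ bits per slot. Here $G\approx8257$, so Theorem 1 shows that every fine-free keyed mechanism with the same guarantees has $\eta>1/6600$.

## V. Optimal Secrecy and a Sharp Threshold

We now let $N\to\infty$ with $P_I$, $P_f$, $P_m$, and $\kappa\in(1,\Lambda)$ fixed. The penalty $C_p$ then grows exponentially, as Condition I requires. Fix $\mu\in(0,1)$ and $\chi\in[0,1)$, and set
$$M=\lceil\mu N\rceil,\qquad C_b=\chi\,C_b^{th}(M).$$
The case $\chi=0$ forbids fines. In all cases,
$$\theta_M\to\theta:=\frac{(1-\chi)\kappa(1-\mu)}{\mu+\chi\kappa(1-\mu)}>0.$$

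Fix an allowed loss $\epsilon_N\to0$ with $\ln(1/\epsilon_N)=o(N)$, for example $\epsilon_N=1/N$. Let $\eta^*$ and $H^*$ be the infima of $\eta$ and $H(K)$ over all keyed mechanisms that have loss at most $\epsilon_N$ and deter every coalition of size at most $M$.

**Theorem 2.** *If $0<\mu<P_d$, then*
$$\eta^*=\Theta\big(e^{-N\,\mathrm{KL}(\mu\|P_d)}\big),\qquad H^*=\Theta\big(Ne^{-N\,\mathrm{KL}(\mu\|P_d)}\big).$$
*If also $\mu\ge P_f$, then*
$$\eta^*=(1+o(1))\;\theta\,\sqrt{\frac{P_m}{1-\mu}}\;e^{-N\,\mathrm{KL}(M/N\,\|\,P_d)}.$$
*Drill mechanisms attain all three bounds, with exponentially small loss.*

**Theorem 3.** *If $P_d\le\mu<1$, then*
$$\eta^*\ge\frac{\theta}{1+\theta}-o(1),\qquad H^*=\Theta(\log N).$$
*The entropy bound is attained with one-bit reports, no fines, and exponentially small loss.*

The proofs are in Appendices B and C.

**Observation 2.** *The exponent and the threshold depend on the sensors only through $P_d$. A fine that falls short of $C_b^{th}(M)$ by a fixed factor changes neither.*

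For $\mu<P_d$, the optimal drill rate has the same exponential order as the probability that at most $M$ SUs detect an active PU. With $P_m=0.08$, exponentially rare drills handle any fixed attacker fraction below $92\%$. At $92\%$ and above, no key value can be used almost always.

## VI. General Coalition Families

The fusion center may know more about possible coalitions than their size. Let $\mathcal F$ be a nonempty family of coalitions, and define
$$\tau(\mathcal F)=\min\Big\{\sum_S g(S)P_m^{|S|}\ :\ g\ge0,\ \ \sum_{S\cap T=\emptyset}g(S)\ge1\ \text{ for all }T\in\mathcal F\Big\}.$$
Here $S$ ranges over all sets of SUs. Taking $g(\emptyset)=1$ shows that $\tau\le1$. This is Talagrand's fractional covering cost for the family of honest sets $T^c$. The largest $P_m$ at which it is at most $1/2$ is known as the fractional expectation threshold [13], [14].

**Theorem 4.** *Fix $P_I,P_f,P_m,\kappa$ and $\beta<1$. Let $C_b=0$, and suppose that every coalition in $\mathcal F$ has at most $\beta N$ members.*

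1. *Every keyed mechanism that has loss at most $(1-\beta)/(4c_0)$ and deters all of $\mathcal F$ has $\eta\ge(1-\beta)\,\tau(\mathcal F)/4$.*
2. *For large $N$, some drill mechanism with rate $\rho\le e^{O(\ln^2N)}\tau(\mathcal F)$ deters all of $\mathcal F$. If every coalition has at least $\kappa N/\Lambda$ members, then $\rho=O(\tau(\mathcal F))$ suffices.*

The proof is in Appendix D. Up to its boundary, the last size condition is the non-aggressive case, Case NT, of [1].

**Observation 3.** *In Theorem 4, if $\mathcal F$ has only $e^{o(N)}$ maximal members, then exponentially rare drills suffice for every $\beta<1$.*

Indeed, putting weight one on the complement of each maximal member gives $\tau\le e^{o(N)}P_m^{(1-\beta)N}$. This applies, for example, when the SUs belong to $o(N)$ operators and coalitions are unions of operators. The threshold at $P_d$ thus comes from uncertainty about who colludes.

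## VII. Conclusions and Future Work

In the OR-rule regime of [1], secret keys can replace the fusion center's punishments. Below the attacker fraction $P_d$, exponentially rare drills suffice, and their rate is optimal among one-round keyed mechanisms. The rate is optimal up to a constant factor in general, and including the constant when $\mu\ge P_f$. For fixed attacker fractions in $[P_d,1)$, logarithmic key entropy is necessary and sufficient.

Three questions remain open.

- Our results assume Condition I. The optimal rates for other $n$-out-of-$N$ rules are not determined.
- Our lower bounds concern one reporting round and fresh keys. They do not cover interactive polling or the reuse of keys across slots.
- We have not determined the leading constant of $\eta^*$ for $\mu<P_f$, or that of $H^*$.

## Appendix

### A. Proof of Proposition 1

*1) Consequences of small loss.* Under compliance, define
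$$q_0=\Pr(\mathcal H_1\mid D=0),\quad q_I=\Pr(\mathsf{idle},D\ne0,\mathcal H_0),\quad q_B=\Pr(\mathsf{busy},D\ne0,\mathcal H_0).$$
Let $\Phi$ be the expected total fine, and put $\omega=NC_pq_B$. The total expected reward is $(1-q_0)W^*+q_I-\omega-\Phi$.

Given $D$, the announcement is independent of the channel state. Hence (1) gives $q_I\le(\kappa/\Lambda)\omega$. The loss bound then gives $q_0W^*+(1-\kappa/\Lambda)\omega+\Phi\le\epsilon W^*$. Since $0<W^*\le a$, we obtain
$$q_0a+(1-\kappa/\Lambda)\,\omega+\Phi\le\epsilon a.\tag{12}$$

*2) The attack.* For $k\in\mathcal L$, let
$$\phi_j^k(y)=\Pr(D_j=0\mid Y_j=y,\ K=k,\ \mathsf{busy}),$$
with value 0 if the conditioning event is impossible.

The coalition checks whether $D_T=0$ and $K_T=k_T$ for some $k\in\mathcal L$. If so, it tosses an independent coin for each honest $j$, with success probability $\phi_j^k(Y_j)$. Let $E$ be the event that both checks pass and all coins succeed.

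On $E$, one fixed member $i$ reports as though $D_i=1$, the other members report as prescribed, and all members transmit. Outside $E$, the coalition complies. To compare rewards, we let a compliant coalition toss the same coins and ignore them.

Put $\pi=\Pr(K\in\mathcal L)$. Under compliance, put
$$r=\Pr(E,\ \mathcal H_0,\ K\in\mathcal L\mid D=0).$$

*3) The attack is launched often enough.* Given $K=k$ and a busy channel, the pairs $(D_j,Y_j)$ are independent. Therefore
$$\phi^k(y):=\prod_{j=1}^N\phi_j^k(y_j)=\Pr(D=0\mid Y=y,\ K=k,\ \mathsf{busy}).$$
Given $K=k\in\mathcal L$, $D=0$, and $Y=y$, the event $E$ has probability at least $\phi^k(y)$. It follows that
$$\begin{aligned}
b\Pr(E^c,\mathcal H_0,K\in\mathcal L\mid D=0)
&\le\sum_{k\in\mathcal L,\,y}\Pr(\mathsf{busy},D=0,k,y)\,\psi(k,y)\,(1-\phi^k(y))\\
&\le\sum_{k\in\mathcal L,\,y}\Pr(\mathsf{busy},k,y)\,\psi(k,y)\,(1-\phi^k(y))\ \le\ q_B.
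\end{aligned}$$
Hence
$$r\ge\pi-q_0-q_B/b.\tag{13}$$

*4) Busy channel.* Condition on a busy channel and on a key $k'$ that agrees on $T$ with $k\in\mathcal L$. The event $D_T=0$ has probability $P_m^t$. The coin of an honest $j$ with $k'_j=k_j$ succeeds with probability exactly $P_m$. Every other coin succeeds with probability at most 1. These events are independent, so summing over keys gives
$$\Pr(E,\mathsf{busy})\le b(\pi+Z_T).$$

On this event, the attack costs at most $t(C_p+C_b)$. Compliance earns nothing on a busy channel, and it costs at least $tC_p$ on a subevent of probability $br$. Busy slots therefore contribute at least
$$tC_p\,br-t(C_p+C_b)\,b(\pi+Z_T)\tag{14}$$
to the gain from attacking.

*5) Idle channel.* We have $\Pr(E,\mathsf{idle})\ge ar$. On this event, compliance earns at most $t/N$. Before fines, the attack earns 1 after $\mathcal H_1$ and $t/N$ after $\mathcal H_0$.

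Suppose that member $i$ sent its false report whenever the channel is idle and $D_T=0$, an event that contains $E\cap\{\mathsf{idle}\}$. No collision occurs on this event. The fusion center's observations would have the same conditional law as under compliance, given an idle channel on which $i$ is the only member of $T$ with a false alarm. The first event is $(1-P_f)/P_f$ times as likely as the second.

Under the attack, $\Pr(E,\mathsf{idle},\mathcal H_0)$ is therefore at most $\frac{1-P_f}{P_f}q_I$. Likewise, the expected fines on $E\cap\{\mathsf{idle}\}$ are at most $\frac{1-P_f}{P_f}\Phi$. Idle slots contribute at least
$$\Big(1-\frac tN\Big)ar-\frac{1-P_f}{P_f}(q_I+\Phi)\tag{15}$$
to the gain.

*6) Conclusion.* Since $T$ is deterred, the sum of (14) and (15) is nonpositive. The coefficient of $r$ in this sum is $tb\,(C_b^{th}(t)+C_p)$, which is at most $a$ because $\kappa>1$. Apply (13), together with $aq_B/b=\kappa\omega$ and $\frac{1-P_f}{P_f}q_I\le\kappa\omega P_m/P_d$. This gives
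$$tb(C_p+C_b)(\pi\theta_t-Z_T)\ \le\ q_0a+\frac{\kappa\omega}{P_d}+\frac{\Phi}{P_f}\ \le\ c_0\epsilon a,$$
where the last step uses (12). Finally, $a/(tb(C_p+C_b))\le\kappa N/t$, which proves (2). ∎

### B. Proof of Theorem 2

*1) Lower bounds.* Let $u=\lfloor M/P_d\rfloor$, so that $u/N\to\mu/P_d<1$. By (4), $G=f(u)/f(N)$. Stirling's formula gives
$$f(u)\sim(2\pi MP_m)^{-1/2},\qquad f(N)\sim\big(2\pi M(1-\mu)\big)^{-1/2}e^{-N\,\mathrm{KL}(M/N\|P_d)}.$$
Thus
$$G\sim\sqrt{\frac{1-\mu}{P_m}}\;e^{N\,\mathrm{KL}(M/N\|P_d)}=\Theta\big(e^{N\,\mathrm{KL}(\mu\|P_d)}\big).\tag{16}$$
Theorem 1 now gives $\eta^*\ge(1-o(1))\theta/G$.

If $\eta\le1/2$, then $H(K)\ge h(\eta)$. Otherwise every key has probability below $1/2$, so $H(K)\ge\ln2$. Since $h$ is increasing on $[0,1/2]$ and $\ln G=\Theta(N)$, we get $H^*=\Omega(N/G)$.

*2) The mechanism.* Let $S_0$ be uniform among the sets of size $N-u$, and let $p=N^{-2/3}$. By (6), $\gamma_t=o(1)$ uniformly for $t\le M$. For $|R|=n\le u$, the value of $Z(R)$ is
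$$z_n=\frac{\binom un}{\binom Nn}\,P_m^{-(N-u)}\,(1-p)^n\Big(1+\frac{pP_d}{P_m}\Big)^{u-n}.$$
At $n=M$, the logarithm of the product of the last two factors is
$$\frac{p\,(uP_d-M)}{P_m}+O(Np^2)=o(1).$$
Hence $z_M\sim G$. Moreover, for $n<u$,
$$\frac{z_{n+1}}{z_n}=\frac{u-n}{N-n}\cdot\frac{1-p}{1+pP_d/P_m}\le\frac uN.\tag{17}$$

*3) Verification of (7).* For $t\le M$ we have $\theta_t\ge\theta_M>0$. We must bound $z_{t+j}\Lambda^j/\theta_t$ from below whenever $t\le M$ and $\Lambda^j<\kappa N/t$. Such $j$ are $O(\log N)$, so $t+j\le u$ for large $N$.

If $t\le M-\sqrt N$, then (17) gives $z_{t+j}\ge z_Me^{\Omega(\sqrt N)}$, while $\theta_t\le\kappa N$. The quantity therefore exceeds $G/\theta$ for large $N$.

If $t>M-\sqrt N$, then $j=O(1)$ and $\theta_t=\theta+o(1)$. By (17),
$$z_{t+j}\Lambda^j\ \ge\ z_{M+j}\Lambda^j
=(1+o(1))\,G\Big(\frac{\mu P_m\Lambda}{(1-\mu)P_d}\Big)^j
=(1+o(1))\,G\Big(\frac{\mu(1-P_f)}{(1-\mu)P_f}\Big)^j.$$
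The last power is at least 1 when $\mu\ge P_f$. In all cases it is bounded below by a positive constant.

Lemma 1 therefore applies with $\rho=(1+o(1))\theta/G$ when $\mu\ge P_f$, and with $\rho=O(1/G)$ in general. This rate is below $\epsilon_N$ for large $N$. Equations (5) and (16) complete the proof. ∎

### C. Proof of Theorem 3

Since $M\ge NP_d$, we have $G=1$. Theorem 1 gives the bound on $\eta^*$.

*1) Lower bound on entropy.* Let $\mathcal L$ be the set of keys of probability at least $N^{-1/2}$, and put $\pi=\Pr(K\in\mathcal L)$. Then
$$H(K)\ge\tfrac12(1-\pi)\ln N.$$
It suffices to bound $1-\pi$ away from zero.

The list has at most $\ell=\lfloor\sqrt N\rfloor$ members. There is a set $T_0$ of $\ell$ SUs on which they are pairwise distinct, by the standard argument of [15]: while two keys are indistinguishable, add a coordinate on which they differ. Each addition increases the number of distinct restrictions, so fewer than $\ell$ additions are needed. Pad the resulting set to size $\ell$.

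Let $T$ be uniform among the sets of size $M$ that contain $T_0$. An unlisted key agrees on $T_0$ with at most one listed key. Suppose that it does, and that the two differ in $s$ places. If $s>N-M$, it is never misleading. Otherwise, its probability of being misleading, multiplied by $P_m^{-s}$, equals
$$\prod_{i=0}^{s-1}\frac{N-M-i}{(N-\ell-i)P_m}.$$
Since $N-M\le NP_m$, every factor is at most $N/(N-\ell)$. The factors with $i\ge\ell P_m/P_d$ are at most 1. The product is therefore at most
$$G'=\Big(\frac{N}{N-\ell}\Big)^{1+\ell P_m/P_d}=O(1).$$
Thus $\mathbb EZ_T\le(1-\pi)G'$. Averaging (2) gives $(1-\pi)(G'+\theta_M)\ge\theta_M-o(1)$, as required.

*2) Upper bound on entropy.* Start with the fine-free drill mechanism of Appendix B for the attacker fraction $\mu'=P_d/2$. In addition, flip every report independently with probability $p'=c/N$, where $c$ is a constant chosen below. Each flip bit belongs to that SU's key, and the fusion center undoes the flips. The loss remains exponentially small, and
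$$H(K)\le Nh(c/N)+o(1)=O(\log N).$$

To prove deterrence we may give a coalition extra information. This enlarges its set of strategies without changing its reward from compliance.

If $t\le\lceil\mu'N\rceil$, reveal all flip bits. The coalition then faces the original drill mechanism and is deterred.

If $\lceil\mu'N\rceil<t\le M$, reveal whether the slot is a drill. In a drill, also reveal the flip bits. By (6), $\gamma_t=o(1)$ for all $t\le M$, so (9) shows that waiting is optimal.

Now condition on a normal slot. The coalition knows its own flip bits, so it again chooses only whether to permit or block $\mathcal H_0$. Criterion (8) applies unchanged.

For either value $y$ of an honest report, $\Pr(D_j=1\mid Y_j=y,\mathsf{busy})\ge p'P_d$ once $p'\le1/2$. The likelihood ratio of $y$ is the average of $P_f/P_d<1$ and $\lambda$, with this conditional probability as the weight of the former. It is therefore at most $\lambda(1-\sigma p'P_d)$. For a sufficiently large constant $c$, every view has odds at most
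$$\kappa NC_p\,e^{-\sigma cP_d(N-M)/N}\le\mu'NC_p\le tC_p.$$
Hence $\Delta(v)\le0$. Among the decision vectors consistent with $v$, the one in $O$ has the highest odds, by (1). Removing it cannot increase the odds, so $\Delta(v,O^c)\le0$ as well. This proves (8). ∎

### D. Proof of Theorem 4

*1) Lower bound.* Since $\tau\le1$, we may assume $\eta\le1/2$. Apply Proposition 1 with $\mathcal L=\{k^*\}$, where $k^*$ is a most likely key. For each $T\in\mathcal F$,
$$Z_T\ge\frac{\kappa N}{t}\Big[(1-\eta)\Big(1-\frac tN\Big)-c_0\epsilon\Big]\ge\frac{1-\beta}{4}.$$
Put $g(\emptyset)=0$, and for $S\ne\emptyset$ put
$$g(S)=\frac{4}{1-\beta}\,P_m^{-|S|}\,\Pr\big(\{j:K_j\ne k_j^*\}=S\big).$$
This function is feasible for the covering program, and its cost is $4\eta/(1-\beta)$.

*2) Upper bound.* Let $\xi=\kappa N/\min_{T\in\mathcal F}|T|$, and let $j_0$ be the largest integer with $\Lambda^{j_0}<\xi$. Choose
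$$p=\frac{\ln(2\xi)}{\sigma(1-\beta)N}.$$
For large $N$ we have $p\le1/2$. By (6), $\gamma_t\le1/2$ for every coalition in $\mathcal F$.

Take an optimal $g$, and draw a set $S'$ with probability $g(S')P_m^{|S'|}/\tau$. Form $S_0$ by deleting each member of $S'$ independently with probability $1/N$.

Fix $T\in\mathcal F$ and a set $J$ of at most $j_0$ honest SUs. Given $S'$ disjoint from $T$, the deleted set is exactly $S'\cap J$ with probability at least $N^{-j_0}/4$. Independently, $S_1$ avoids $T\cup J$ with probability at least $(1-p)^N\ge e^{-2pN}$. When both events occur, $S$ avoids $T\cup J$ and $|S|\ge|S'|-j_0$. Feasibility of $g$ gives
$$Z(T\cup J)\ge\frac{e^{-2pN}}{4\tau}\Big(\frac{P_m}{N}\Big)^{j_0}.$$
Since $\theta_t\le\xi$, Lemma 1 applies with
$$\frac{\rho}{1-\rho}=8\xi\,(2\xi)^{2/(\sigma(1-\beta))}\Big(\frac{N}{P_m}\Big)^{j_0}\tau.$$

In general, $\xi\le\kappa N$ and $j_0=O(\log N)$, which gives the first claim. If every coalition has at least $\kappa N/\Lambda$ members, then $\xi\le\Lambda$ and $j_0=0$, which gives the second. ∎
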